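# Shuffle and Merge: Attention Inference and Gradient Computation in Time $n^{2-1/\mathrm{polylog}\,c}$ without Structural Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for softmax attention usually require small logits, a constant head dimension, or an attention matrix that is nearly sparse or convolutional. We give an algorithm that requires none of these. Let $n$ be the sequence length. Suppose that the head dimension is at most $c\log n$ and that the query and key entries have absolute value at most $2^c$. We compute masked attention and its gradients to inverse-polynomial accuracy in randomized time
$$n^{2-1/(\log c)^{O(1)}}\cdot \mathrm{poly}(c\log n).$$
Up to the power of $\log c$, this matches the best known bound $n^{2-1/O(\log c)}$ for Orthogonal Vectors. The same bound holds for offline halfspace counting and for exact Hamming nearest neighbors, where the previous saving in the exponent was about $1/\sqrt c$.

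Our main tool reduces a product of $k$ arrays, each missing one index, to products of a constant number of arrays, with a loss polynomial in $k$. It also counts $k$-hypercliques in time $n^{k-1/k^{O(1)}}$, improving the recent saving of $2^{-\Theta(2^k)}$.

## 1 Introduction

Large language models are built from attention layers [VSP+17]. Given $Q,K,V\in\mathbb R^{n\times d}$, a layer applies softmax to each row of $QK^\top$ and multiplies the result by $V$. Direct evaluation visits all $n^2$ pairs of tokens, which limits the usable context length.

Provably faster methods exploit some property of the input. Alman and Song [AS23] use small entries. Han et al. [HJK+24] use sparsity and bounds on column norms. Liang et al. [LLS+24] assume that the masked logits are close to a sum of few convolution matrices and apply the FFT. Their method accepts every input, but it takes $O(n^2d\log n)$ time in the worst case.

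Attention with large entries contains the Orthogonal Vectors (OV) problem. The best known algorithm for OV in dimension $c\log n$ takes time $n^{2-1/O(\log c)}$ [AWY15, CW16], so this is the natural target. Attention appears to be harder, because it depends on the size of an inner product and not only on whether the inner product is zero. Even for Boolean vectors, the saving for maximum inner product is only about $1/\sqrt c$ [ACW16]. This leads to our question:

> *Can attention on arbitrary inputs be computed nearly as fast as Orthogonal Vectors?*

We show that it can, up to a polynomial in the saving.

**Theorem 1.1** (Main result, informal version of Theorems 4.6 and 5.1). *Let $d\le c\log n$ and $\|Q\|_\infty,\|K\|_\infty\le 2^c$. Masked attention and its gradients can be computed to inverse-polynomial accuracy in randomized time $n^{2-1/(\log c)^{O(1)}}\mathrm{poly}(c\log n)$.*

For constant $c$, this time is truly subquadratic. For polylogarithmic $d$ and polynomially large entries, it is $n^2/2^{\log n/(\log\log n)^{O(1)}}$.

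**Our contributions.**

- We give algorithms for attention inference and gradients with no structural assumption (Theorems 4.6 and 5.1). They support causal and sliding-window masks.
- We count points in halfspaces exactly within the same time (Theorem 4.4). This speeds up nearest neighbor search and Max-SAT (Corollary 6.1).
- We reduce $k$ factors to a constant number with polynomial loss (Theorem 4.2). This gives savings $1/k^{O(1)}$ for $k$-hypercliques and Max-$k$-SAT (Corollary 6.2).

**Detailed comparison with previous works.**

1. Alman and Song [AS23] study logits $QK^\top/d$ with $d=\Theta(\log n)$. They obtain almost linear time for entries $o(\sqrt{\log n})$. Entries $O(\sqrt{\log n})$ correspond to constant $c$, so our bound is truly subquadratic throughout that range. Their hardness result is consistent with ours, because it lets the constants depend on the desired saving.
2. Gupta et al. [GHS+26] allow large entries and take time $\widetilde O(n^{2-1/d})$ for constant $d$. Huang and Chen [HC26] match the known bounds for maximum inner product in fixed dimension. These savings are of order $1/d$, so they give no superconstant speedup once $d\ge\log n$.
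3. For exact Hamming nearest neighbors, Alman, Chan and Williams [ACW16] obtain the saving $1/O(\sqrt c\log^{3/2}c)$, in dimension below $\log^3 n$. Our dependence on $c$ is exponentially better. Our speedup is superpolylogarithmic up to dimension $2^{(\log n)^{\Omega(1)}}$.
4. Alman et al. [ALP+26] and Fischer [Fis26] count $k$-hypercliques in time $n^{k-\varepsilon_k}$. The former state $\varepsilon_k=2^{-\Theta(2^k)}$. We use their theorem only for bounded $k$, and deduce $\varepsilon_k=1/k^{O(1)}$ for all $k$.

We do not obtain a saving independent of $c$. That would refute the OV conjecture.

## 2 Related Work

**Complexity of attention.** Quadratic lower bounds for attention [AS23, GHS+26] were derived from the Strong Exponential Time Hypothesis. Refutations of that hypothesis have been announced (see [ALP+26]), so we use OV as the benchmark. Our reduction from softmax to halfspace queries follows [GHS+26]: discard the keys far below the row maximum, and approximate the exponential on the remaining keys.

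**The polynomial method.** Modulus-amplifying polynomials are due to Toda [Tod91] and Beigel and Tarui [BT94]. Chan and Williams [CW16] used them to count orthogonal pairs. We need to combine many primes, and we do so by rescaling residues as real numbers modulo a common integer. This follows the viewpoint of torus polynomials [BHLR19] and of scale-invariant homomorphic encryption [Bra12]. Turning inequalities into equalities [VW13] and guessing carries [ALW14] are standard.

**Hypercliques and thin matrix products.** Exchanging coordinates can make two arrays miss the same index. This idea drives the partial transposes of [ALP+26] and the swap identity of [Fis26], which are the closest relatives of our shuffles. Alman and Vassilevska Williams [AV26] compute selected entries of a thin matrix product using shared precomputation. Lemma B.5 is a decomposition of that kind, and its cancellation is in the spirit of Pan's trilinear aggregation [Pan80]. Our main new step is the three-way merge of Lemma B.4, which keeps the loss polynomial.

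## 3 Preliminary

Section 3.1 defines attention. Section 3.2 defines the functions that our algorithm manipulates and states the one recent theorem that we use.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. The norm $\|\cdot\|_\infty$ is the largest absolute entry. We write $\mathbf 1[\cdot]$ for an indicator. By padding, $n$ is a power of two. For algorithms on $\{0,1\}^N$, the notation $\widetilde O$ hides a fixed polynomial in $N$ and in the bit length of the numbers.

### 3.1 Basic Definitions about Attention

**Definition 3.1** (Attention). A *continuous row mask* is a matrix $M\in\{0,1\}^{n\times n}$ in which each row is the indicator of a given nonempty interval. Define
$$P_{ij}=\frac{M_{ij}\exp\langle Q_i,K_j\rangle}{\sum_{l}M_{il}\exp\langle Q_i,K_l\rangle},\qquad Y=PV .$$

Full, causal and sliding-window attention are special cases.

**Definition 3.2** (Load). An instance has *load* $c$, for an integer $c\ge4$, if $d\le c\log n$ and $\|Q\|_\infty,\|K\|_\infty\le2^c$. All inputs are binary fractions with $O(c\log n)$ bits.

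### 3.2 Blind Functions: Definitions and Properties

Let $\Omega=\{0,1\}^N$. Our functions take values in $\mathbb Z$ or $\mathbb Z/W$.

**Definition 3.3** (Blind function). A function on $\Omega$ is *blind on* $A\subseteq[N]$ if it does not depend on the coordinates in $A$. We store it as a table with $2^{N-|A|}$ entries.

For $\Gamma\subseteq[N]$, let $\sum_\Gamma F$ be the function obtained by summing $F$ over the coordinates in $\Gamma$.

**Theorem 3.4** ([ALP+26, Theorem 1]; see also [Fis26]). *For each fixed $k\ge3$ there is $\varepsilon_k>0$ such that the polynomial*
$$\sum_{\alpha\in[m]^k}\ \prod_{j=1}^k x^{(j)}_{\alpha_{-j}}$$
*has arithmetic circuits of size $O(m^{k-\varepsilon_k})$ with constants in $\mathbb Z[1/2]$. Here $\alpha_{-j}$ omits coordinate $j$. The circuits can be constructed in time $m^{k-\varepsilon_k+o(1)}$.*

By the Baur–Strassen theorem [BS83], computing all first partial derivatives of a circuit increases its size by only a constant factor.

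## 4 Fast Attention during Inference

Section 4.1 introduces our representation. Section 4.2 describes the algorithms. Section 4.3 states the main result.

### 4.1 Key Concepts

A *chart on* $Z\subseteq[N]$ is a bijection of $\Omega$ that reads and changes only coordinates in $Z$. Every chart that we build can be evaluated and inverted in $\mathrm{poly}(N)$ time.

**Definition 4.1** (Term). A function $F$ is a *$(k,\lambda)$-term on $Z$* if
$$F\circ\pi=f_1f_2\cdots f_k,$$
where $\pi$ is a chart on $Z$, each $f_i$ is blind on a set $A_i\subseteq Z$ of size $\lambda$, and these sets are disjoint. We store the chart and the $k$ tables.

Charts on disjoint sets commute, and each preserves blindness outside its own set. Hence, for disjoint $Z$ and $Z'$, a $(k,\lambda)$-term on $Z$ times a $(k',\lambda)$-term on $Z'$ is a $(k+k',\lambda)$-term on $Z\cup Z'$.

**Theorem 4.2** (Partial sums of terms). *There are absolute constants $C_1$ and $\rho\ge8$, with $\rho$ a power of two and $C_1=35+\log\rho$, for which the following holds. Let $k\ge2$, and let $\sigma\ge2k^2+k\log N$ be a power of two. Let $F$ be an integer-valued $(k,\lambda)$-term on $Z$ with $\lambda\ge k^{C_1}\sigma$. Let $\Gamma$ be disjoint from $Z$, with $|\Gamma|=\rho\sigma$. Then the table of $\sum_\Gamma F$ can be computed deterministically in time $\widetilde O(2^{N-6\sigma})$.*

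The proof is in Appendix B.3.

### 4.2 Algorithms and Their Properties

We reduce attention to halfspace counting, and halfspace counting to the following problem.

**Definition 4.3** (System). A *system of height $H$ with $r$ tests* consists of integer vectors $u_{i,e},v_{j,e}$ for $i,j\in[n]$ and $e\in[r]$. Each vector has dimension at most $H$ and entries in $[-H,H]$. A pair $(i,j)$ *passes* if $\langle u_{i,e},v_{j,e}\rangle=0$ for every $e$.

**Algorithm 1: Count the passing pairs** (Lemma C.2).

1. Take the first $t=O(\log H)$ primes.
2. For each prime $p$, write the indicator of passing modulo $p$ as a low-rank matrix modulo a power of $p$ (Lemma C.1).
3. Compress each matrix into a short sum of bounded terms (Lemma B.5). Use separate bits of $(i,j)$ for different primes.
4. Multiply the $t$ sums. Add up each resulting term over blocks of keys (Theorem 4.2).
5. Rescale, round and reduce to read off the counts.

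Step 3 keeps the rounding error in Step 5 small. Step 4 multiplies up to $2t$ factors, which is why the dependence on $k$ in Theorem 4.2 matters.

**Theorem 4.4** (Halfspace counting). *There is an absolute constant $C_3\ge1$ with the following property. Let $c\ge4$ and $d\le c\log n$. Let $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb Z^d$ have entries in $[-2^c,2^c]$. With failure probability at most $\zeta$, all the numbers $|\{j:\langle x_i,y_j\rangle\ge0\}|$ can be computed in time*
$$n^{2-1/(\log c)^{C_3}}\cdot\mathrm{poly}(c\log n)\cdot\log(2/\zeta).$$

The proof is in Appendix C.2.

**Algorithm 2: Attention** (Lemma D.2).

1. Round $Q$ and $K$. Find the largest rounded logit in each row by binary search.
2. Cut the range just below each maximum into narrow windows.
3. In each window, replace the exponential of the *unrounded* logit by a short Taylor polynomial.
4. Sum each monomial over each window using Theorem 4.4, and normalize the rows.

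### 4.3 Main Theoretical Result

For an integer $a\ge1$, write
$$\mathcal T=2^{O(a)}\cdot n^{2-1/(\log c)^{C}}\cdot\mathrm{poly}(c\log n),$$
where $C$ is a sufficiently large absolute constant.

**Lemma 4.5.** *Consider an instance of load $c\ge a$. There is a matrix $\widetilde P$ whose rows are within $\ell_1$ distance $n^{-a}$ of the rows of $P$, with the following property. For any vector $v$ with $\mathrm{poly}(c\log n)$-bit entries, $\widetilde Pv$ and $\widetilde P^\top v$ can be computed in time $\mathcal T\log(2/\zeta)$, with failure probability at most $\zeta$.*

*Proof sketch.* The windows in Algorithm 2 are narrow enough that the number of Taylor monomials is smaller than the speedup of Theorem 4.4. The complete proof is in Appendix D. ∎

**Theorem 4.6** (Main result for inference). *Consider an instance of load $c\ge a$ with a continuous row mask. In time $\mathcal T$, with probability at least $1-1/n$, we can compute $\widetilde Y$ such that*
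$$\|Y-\widetilde Y\|_\infty\le n^{-a}\|V\|_\infty .$$

*Proof.* Apply Lemma 4.5 to the $d$ columns of $V$, with $\zeta=1/(nd)$. ∎

## 5 Fast Attention for Training

Let $\mathcal L$ be a differentiable loss that depends on $Q,K,V$ through $Y$. Let $E=\partial\mathcal L/\partial Y$ be given.

**Theorem 5.1** (Main result for the backward gradient). *Under the conditions of Theorem 4.6, we can compute the following in time $\mathcal T$, with probability at least $1-1/n$:*

- *$\partial\mathcal L/\partial V$, with entrywise error at most $n^{1-a}\|E\|_\infty$;*
- *$\partial\mathcal L/\partial Q$ and $\partial\mathcal L/\partial K$, with entrywise error at most $4dn^{1-a}\|E\|_\infty\|V\|_\infty\max(\|Q\|_\infty,\|K\|_\infty)$.*

*Proof.* Put $S_{ij}=P_{ij}(\langle E_i,V_j\rangle-\langle E_i,Y_i\rangle)$. By the chain rule, the three gradients are $P^\top E$, $SK$ and $S^\top Q$.

Replace $P$ by $\widetilde P$ and $Y$ by $\widetilde Y$. The bracket is an explicit matrix of rank at most $d+1$. So all three expressions reduce to $O(d^2)$ products with $\widetilde P$ or $\widetilde P^\top$.

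Let $\epsilon=n^{-a}$ and $m=d\|E\|_\infty\|V\|_\infty$. The bracket has absolute value at most $2m$ and changes by at most $\epsilon m$. Each row of $S$ therefore changes by at most $2\epsilon m+(1+\epsilon)\epsilon m\le4\epsilon m$ in $\ell_1$. Each column changes by at most $n$ times this amount. Likewise, each column of $P$ changes by at most $n\epsilon$. ∎

## 6 Further Applications

The proofs for this section are in Appendix E.

**Corollary 6.1.** *Given $n$ queries and $n$ data points in $\{0,1\}^d$ with $d\le c\log n$, exact Hamming nearest neighbors of all queries can be found in randomized time $n^{2-1/(\log c)^{O(1)}}\mathrm{poly}(c\log n)$. The same holds for maximum inner products of integer vectors with entries in $[-2^c,2^c]$. Max-SAT with $v$ variables and $cv$ clauses of any width can be solved in randomized time $2^{v-v/(\log c)^{O(1)}}\mathrm{poly}(cv)$.*

**Corollary 6.2.** *For every fixed $k\ge3$, the $k$-hypercliques of a $(k-1)$-uniform hypergraph on $n$ vertices can be counted in deterministic time $O(n^{k-1/k^{O(1)}})$. Max-$k$-SAT on $v$ variables can be solved in deterministic time $2^{(1-1/k^{O(1)})v}$, times a polynomial in the input length.*

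## 7 Conclusion

Worst-case attention admits a saving in the exponent that is polynomially related to the best known saving for OV. Two questions remain open. Can the power of $\log c$ be reduced to one? Can $k$-hypercliques be counted in time $n^{k-\varepsilon}$ with $\varepsilon$ independent of $k$?

---

# Appendix

**Roadmap.** Appendix A discusses the scope of the results. Appendix B proves Theorem 4.2 and the compression lemma. Appendix C treats halfspace counting, and Appendix D treats attention. Appendix E proves the corollaries.

## A Further Discussion

**RoPE.** Rotary position embeddings rotate pairs of coordinates of $Q$ and $K$. This increases the entry bound by a factor of at most $\sqrt2$. Our theorems apply to the rotated matrices with load $c+1$.

**Relation to OV.** For Boolean vectors, $\langle x,y\rangle=0$ exactly when $\langle -x,y\rangle\ge0$. So a saving $\omega(1/\log c)$ in Theorem 4.4 would improve the best known algorithm for OV.

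The same holds for attention once $2^c\ge3\log n$. Use queries $-(3\log n)x_i$, keys $y_j$ with value $1$, and one extra zero key with value $0$. An output is at least $1/2$ if the query has an orthogonal partner, and at most $n^{-2}$ otherwise.

**Limitation.** The constants are very large and have not been optimized. The algorithm is not practical, and we report no experiments. It needs all queries at once, so it applies to prefill and training but not to token-by-token decoding. For constant $d$ with polynomially large entries, the bounds of [GHS+26, HC26] are better than ours.

## B Technical Details About Terms

Section B.1 defines shuffles. Section B.2 proves the merge lemma, and Section B.3 iterates it. Section B.4 proves the compression lemma.

### B.1 Properties of Shuffles

**Fact B.1** (Codes). *Let $k,\ell\ge1$, $s=\lceil\log(24k)\rceil$ and $L=8k\ell$. There is a linear map $\mathsf C:\mathbb F_2^\ell\to(\mathbb F_2^s)^L$ such that $\mathsf C(g)$ has fewer than $L/(4k)$ zero symbols for every $g\ne0$. It can be found in time $2^{(s+1)\ell}\mathrm{poly}(L)$.*

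*Proof.* For a random linear map and a fixed $g\neq0$, the probability of at least $2\ell$ zero symbols is at most
$$\binom{L}{2\ell}(24k)^{-2\ell}\le(e/6)^{2\ell}\le4^{-\ell}.$$
Take a union bound over $g$. To find the map, fix its $L$ components one at a time by conditional expectations. Each component has $2^{s\ell}$ choices. ∎

In both applications below, this construction time is dominated by the other costs.

**Definition B.2** (Shuffle). A *shuffle* for $\mathsf C$ consists of a *register* of $\ell$ coordinates and some *decks*, all disjoint. A deck has a *position* $z\in[L]$ and consists of $2^s$ *cells* indexed by $\mathbb F_2^s$. Each cell is a list of $b$ coordinates.

An element $g\in\mathbb F_2^\ell$ acts on $\Omega$ as follows. It adds $g$ to the register. In every deck at position $z$, it moves the content of cell $y$ to cell $y+\mathsf C(g)_z$. This is a group action because $\mathsf C$ is linear. We write $f^g(\omega)=f(g\omega)$.

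**Fact B.3.**

1. *If $f$ is blind on cell $y$ of a deck at position $z$, then $f^g$ is blind on cell $y+\mathsf C(g)_z$ of that deck. Blindness outside the shuffle is preserved.*
2. *Let $\mathbb F_2^m$ act on $\Omega$, reading and changing only $Z$. Suppose that the action has the form $g(r,\omega')=(r+g,g\omega')$, where $r$ lists a set $R$ of $m$ coordinates. Then there is a chart $\pi$ on $Z$ such that $f\circ\pi$ is blind on $R$ for every invariant $f$.*

*Proof.* Part 1 follows from the definition. For Part 2, put $\pi(r,\omega')=(r,r\omega')$. This map is an involution, and $f(r,r\omega')=f(0,\omega')$ by invariance. ∎

### B.2 The Merge Lemma

Put $\tau=\lceil k^{1/3}\rceil$ and $k'=\lceil3\tau\ln k\rceil+1$. Fix a large absolute constant $k_*$ such that $k'\le k^{0.4}$ and $k^{0.6}\ge10^6$ for all $k>k_*$.

**Lemma B.4** (Merge). *Let $k>k_*$, let $\kappa$ divide $\ell$, and let $\lambda\ge k^5\ell^2/\kappa$. Every $(k,\lambda)$-term on $Z$ is a sum of at most*
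$$X=(3^kN2^\kappa)^{k'}$$
*$(k',\ell)$-terms on $Z$. They can be computed in time $\widetilde O(X2^{N-\ell})$.*

*Proof.* Work in the given chart, so that the term is $f_1\cdots f_k$ with $f_i$ blind on $A_i$. Give the factors distinct labels $(u,v,w)\in[\tau]^3$. Take $\mathsf C$, $s$ and $L=8k\ell$ from Fact B.1. Put $q=2^s<48k$, and use cells of size $b=6k\ell/\kappa$.

**Layout.** We perform $k'$ steps on disjoint sets of coordinates. Each step has the following cells, for every $z\in[L]$:

- a *hub cell* $(w,z)$ for each $w$;
- a *middle cell* $(v,w,z,y)$ for each $v,w$ and each nonzero $y\in\mathbb F_2^s$;
- a *home cell* $(u,v,w,z,y,y')$ for each factor $(u,v,w)$ and all nonzero $y,y'\in\mathbb F_2^s$.

Each step also has $2\tau$ shuffles, each with its own register.

- Shuffle $\mathsf G_u$ has a deck at position $z$ for each factor $(u,v,w)$ and each $y\neq0$. Its cell $0$ is the middle cell $(v,w,z,y)$. Its cell $y'\ne0$ is the home cell $(u,v,w,z,y,y')$.
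- Shuffle $\mathsf G'_v$ has a deck at position $z$ for each $w$. Its cell $0$ is the hub cell $(w,z)$. Its cell $y\ne0$ is the middle cell $(v,w,z,y)$.

The home cells of $f_i$ are taken from $A_i$. All other cells and all registers are taken from $A_1$. We also keep an untouched *reserve* of $3\ell$ coordinates in each $A_i$.

In one step, the home cells of a factor use at most $Lq^2b$ coordinates. The shared cells and registers use at most $4Lq^2b$, because $\tau^2\le q$. So the space needed in any $A_i$ is at most
$$5k'Lq^2b+3\ell\le 10^6k^{4.4}\ell^2/\kappa\le\lambda .$$

**Invariant.** After $j$ steps we have a sum of products, each in its own chart. Each product has $j$ *finished* factors and some *active* factors. A finished factor is blind on $\ell$ coordinates of the step that created it. An active factor keeps its label, and is blind on its reserve and on its home cells for all later steps. Initially all $k$ factors are active.

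**One step.** Let $f$ be an active factor with label $(u,v,w)$. Let $g$ act through $\mathsf G_u$, and let $g'$ act through $\mathsf G'_v$. Then
$$f=\underbrace{\sum_g f^g}_{\text{role }(1,u)}\ \ \underbrace{-\sum_{g'}\sum_{g\ne0}(f^g)^{g'}}_{\text{role }(2,v)}\ \ +\ \underbrace{\sum_{g'\ne0}\sum_{g\ne0}(f^g)^{g'}}_{\text{role }(3,w)} .\tag{1}$$
Indeed, the last two parts add up to $-\sum_{g\ne0}f^g$. All three parts remain blind on the reserve and on the later home cells. Their tables cost $\widetilde O(2^{2\ell}\cdot2^{N-3\ell})$.

Substitute (1) for every active factor and expand. This gives at most $3^k$ products. In each of them, every active factor has one of $3\tau$ roles. Choose a most frequent role. Let $h$ be the product of the factors with that role, and leave the other factors active. If there are no active factors, take $h=1$.

*Roles $(1,u)$ and $(2,v)$.* Here $h$ is invariant under $\mathsf G_u$ or $\mathsf G'_v$, respectively. Apply the chart of Fact B.3 to the whole product. Then $h$ is blind on the register of that shuffle, and it becomes the new finished factor. The chart involves only the coordinates of this step, so the other factors keep the blindness required by the invariant. Rebuilding all tables costs $\widetilde O(2^{N-\ell})$.

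*Role $(3,w)$.* Expand $h$ into at most $2^{2k\ell}$ monomials. A monomial chooses nonzero shifts $g,g'$ for each factor of $h$. Call a position $z$ *good* for the monomial if all its shifts have a nonzero code symbol at $z$. There are at most $2k$ shifts, so more than half of the positions are good.

Let $z$ be good. The factor $f$ is blind on all nonzero cells of its decks in $\mathsf G_u$. Since $\mathsf C(g)_z\ne0$, the function $f^g$ is blind on every middle cell $(v,w,z,y)$. Since $\mathsf C(g')_z\ne0$, the function $(f^g)^{g'}$ is blind on the hub cell $(w,z)$. All factors of $h$ have the same $w$, so the whole monomial is blind on this cell.

Cut $[L]$ into segments of length $\kappa$. Some segment has at least $\kappa/2$ good positions. Classify each monomial by the first such segment and its set of good positions. There are at most $N2^\kappa$ classes.

The sum of one class is blind on at least $\kappa b/2=3k\ell$ coordinates. Its table therefore costs $\widetilde O(2^{2k\ell}\cdot2^{N-3k\ell})$. Each class gives a separate product, with this sum as its new finished factor.

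**Conclusion.** Each step multiplies the number of products by at most $3^kN2^\kappa$. It removes at least a $1/(3\tau)$ fraction of the active factors. Since $k(1-1/(3\tau))^{k'}<1$, none remain after $k'$ steps. The work is $\widetilde O(2^{N-\ell})$ per product created. ∎

### B.3 Proof of Theorem 4.2

Choose $\varepsilon\in(0,1]$ smaller than all of $\varepsilon_3,\dots,\varepsilon_{k_*+1}$ in Theorem 3.4. Let $\rho\ge8/\varepsilon$ be a power of two.

**Parameters.** Put $k_0=k$, and put $k_{i+1}=k_i'$ as long as $k_i>k_*$. Let $k_R\le k_*$ be the last value. Since $1\le\log k_R\le0.4^R\log k$, we have $2^R\le\log k$. Define
$$\kappa_i=\sigma/2^{\lceil\log k_i\rceil},\qquad \ell_R=\rho\sigma,\qquad \ell_i=k_i^5\ell_{i+1}^2/\kappa_i\quad(i<R).$$
Each $\kappa_i$ is an integer that divides $\sigma$, and $\sigma$ divides each $\ell_i$. Moreover,
$$\ell_i/\sigma\le k_i^7(\ell_{i+1}/\sigma)^2 .$$
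Unrolling this recurrence gives
$$\log\frac{\ell_0}{\sigma}\le7\sum_{i<R}2^i\log k_i+2^R\log\rho\le\Big(7\sum_{i\ge0}0.8^i+\log\rho\Big)\log k=C_1\log k. \tag{2}$$
Thus $\ell_0\le\lambda$. The series in (2) explains the three roles in (1). Each round squares the required length ratio, so the number of factors must fall faster than a square root.

**Reduction.** Apply Lemma B.4 for $i=0,\dots,R-1$, with $\ell=\ell_{i+1}$ and $\kappa=\kappa_i$. The $k_i$ decrease at least geometrically. So $\sum_ik_{i+1}\le k$ and $\sum_ik_{i+1}/k_i\le\sum_ik_i^{-0.6}\le1$. The logarithm of the final number of terms is at most
$$\sum_{i<R}k_{i+1}\Big(2k_i+\log N+\frac{\sigma}{k_i}\Big)\le2k^2+k\log N+\sigma\le2\sigma .$$
We have written $F$ as a sum of at most $2^{2\sigma}$ $(k_R,\rho\sigma)$-terms on $Z$. The time used is $\widetilde O(2^{2\sigma+N-\rho\sigma})$.

**Summation.** Consider one of these terms. Its chart does not involve $\Gamma$, so we may sum in the chart and undo the chart afterwards. Fix all coordinates outside $\Gamma$ and the $k_R$ blind sets.

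The required sums are now partial derivatives of the polynomial in Theorem 3.4, with $k_R+1$ indices and $m=2^{\rho\sigma}$. The derivatives are taken with respect to the array that omits the index $\Gamma$. Evaluate the Baur–Strassen circuit modulo an odd number larger than twice a bound on the absolute values of the answers.

Over all fixings, this takes time $\widetilde O(2^{N-\varepsilon\rho\sigma})\le\widetilde O(2^{N-8\sigma})$. Adding up the at most $2^{2\sigma}$ terms proves the theorem. ∎

### B.4 The Compression Lemma

**Lemma B.5** (Compression). *Let $\kappa$ divide $\lambda$. Let $A,B\subseteq[N]$ be disjoint sets of size at least $2^{14}\lambda^3/\kappa^2$. Let $f:\Omega\to\mathbb Z/W$ be a given sum of at most $2^\lambda$ products $xy$, with $x$ blind on $A$ and $y$ blind on $B$. Put $T=N^264^\kappa+\lceil\log W\rceil$.*

*In time $\widetilde O(T2^{N-\lambda})$ we can find at most $T$ integer-valued functions whose sum is congruent to $f$ modulo $W$. Each takes values in $[0,W)$ and is a $(1,\lambda)$-term or a $(2,\lambda)$-term on $A\cup B$.*

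*Proof.* Pad the sum to exactly $2^\lambda$ products. We perform $\lambda/\kappa$ rounds, each of which divides the number of products by $2^\kappa$.

**Layout.** Let $\mathbb F$ be the field of size $2^{2\lambda}$, and identify $\mathbb F^2$ with $\mathbb F_2^{4\lambda}$. Use Fact B.1 with $k=1$ and $\ell=4\lambda$, so that $s=5$ and $L=32\lambda$.

Each round has its own shuffle, with one deck per position and cells of size $b=16\lambda/\kappa$. The register and each cell $0$ are taken from $A$. The other $31$ cells of each deck are taken from $B$. The size assumption leaves a reserve of $4\lambda$ coordinates in each of $A$ and $B$. Throughout, every $x$ is blind on the unused part of $A$, and every $y$ is blind on the unused part of $B$.

**One round.** Split the products into groups of size $2^\kappa$. Index every group by the same $2^\kappa$ elements $\alpha\in\mathbb F$. The subgroups $H_\alpha=\{(h,\alpha h):h\in\mathbb F\}$ meet pairwise only in zero. For one group, put
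$$X_\alpha=\sum_{g\in H_\alpha}x_\alpha^g,\qquad Y_\alpha=\sum_{g\in H_\alpha}y_\alpha^g,\qquad x'=-\sum_\alpha(X_\alpha-x_\alpha),\qquad y'=\sum_\alpha(Y_\alpha-y_\alpha).$$
These functions keep the required blindness. Over all groups, their tables cost $\widetilde O(2^{3\lambda}\cdot2^{N-4\lambda})$. Define $\Delta$ by
$$\sum_\alpha x_\alpha y_\alpha=x'y'+\sum_\alpha X_\alpha Y_\alpha+\Delta .$$
We pass $x'y'$ to the next round, and we convert the other two parts into terms.

For each $\alpha$, the sum of $X_\alpha Y_\alpha$ over all groups is invariant under $H_\alpha$. This subgroup translates the first half of the register. By Fact B.3, the sum is blind on $2\lambda$ coordinates in a suitable chart. Its table costs $\widetilde O(2^\lambda\cdot2^{N-2\lambda})$.

Now expand $\Delta$ into monomials $\pm x_\alpha^gy_{\alpha'}^{g'}$. Because the subgroups meet only in zero, the monomials with $g=g'$ add up to
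$$\sum_\alpha\Big(x_\alpha y_\alpha-\sum_{g\in H_\alpha}x_\alpha^gy_\alpha^g+\sum_{g\in H_\alpha\setminus\{0\}}x_\alpha^gy_\alpha^g\Big)=0 .$$
Over all groups, at most $2^{7\lambda}$ monomials remain. Each has $g\neq g'$, so $\mathsf C(g)$ and $\mathsf C(g')$ differ in more than half of the positions.

At such a position $z$, the function $x_\alpha^g$ is blind on cell $\mathsf C(g)_z$. The function $y_{\alpha'}^{g'}$ is blind on every cell other than $\mathsf C(g')_z$. So the monomial is blind on cell $\mathsf C(g)_z$.

Cut $[L]$ into segments of length $\kappa$. Classify a monomial by the first segment with at least $\kappa/2$ differing positions, together with the corresponding cells. There are at most $N33^\kappa$ classes. The sum of a class is blind on at least $\kappa b/2=8\lambda$ coordinates. All these tables together cost $\widetilde O(2^{7\lambda}\cdot2^{N-8\lambda})$.

**Conclusion.** The rounds produce at most $N(2^\kappa+N33^\kappa)\le N^264^\kappa$ terms with one factor. We reduce their tables to $[0,W)$.

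One product $xy$ remains. Let $x_{(e)}$ be bit $e$ of the representative of $x$ in $[0,W)$. Then
$$xy\equiv\sum_{e<\lceil\log W\rceil}x_{(e)}\cdot(2^ey\bmod W)\pmod W .$$
Each summand is a $(2,\lambda)$-term with values in $[0,W)$. ∎

## C Halfspace Counting

Section C.1 analyzes Algorithm 1, and Section C.2 proves Theorem 4.4. In this appendix $N=2\log n$, and we identify pairs $(i,j)$ with points of $\Omega$. Given $\sigma$, let $\Gamma$ be the lowest $\rho\sigma$ bits of $j$. A *block* is the set of $2^{\rho\sigma}$ pairs obtained by fixing all coordinates outside $\Gamma$.

### C.1 Counting for Systems

**Lemma C.1.** *Let $p$ be a prime and let $J\ge1$. There is an integer polynomial in $z_1,\dots,z_r$, of degree at most $p(r+2J)$, that is congruent modulo $p^J$ to $\prod_e\mathbf 1[p\mid z_e]$ at every integer point.*

*Proof.* Put $\phi_0=0$, and for $j\ge1$ put
$$\phi_j(u)=\sum_{i=j}^{2j-1}\binom{2j-1}{i}u^i(1-u)^{2j-1-i}.$$
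Then $u^j$ divides $\phi_j$, and $(1-u)^j$ divides $1-\phi_j$. So if $u\equiv\beta\pmod p$ with $\beta\in\{0,1\}$, then $\phi_j(u)\equiv\beta\pmod{p^j}$. The polynomial $\psi_j=\phi_{j+1}-\phi_j$ has degree at most $2j+1$, and $p^j$ divides $\psi_j(u)$ for such $u$.

Let $u_e=1-z_e^{p-1}$. Expand $\prod_e\phi_J(u_e)$ using $\phi_J=\sum_{j<J}\psi_j$, and drop the multiples of $p^J$. This leaves
$$\sum_{j_1+\dots+j_r<J}\ \prod_{e=1}^r\psi_{j_e}(u_e),$$
which has the stated degree. ∎

**Lemma C.2.** *There is an absolute constant $C_2$ with the following property. Let $H\ge4$ and $t=\lceil3\log H\rceil+1$. Let $\sigma$ be a power of two with*
$$8t^2+5t\log N\le\sigma\le(\log n)/t^{C_2}. \tag{3}$$
*For a system of height $H$ with at most $\sigma$ tests, the number of passing pairs in every block can be computed in total time $\widetilde O(2^{N-5\sigma})$.*

*Proof.* Let $p$ range over the first $t$ primes. Each is at most $t^2$, and their product exceeds $H^3$. Let $z_e=\langle u_{i,e},v_{j,e}\rangle$ and $\chi_p=\prod_e\mathbf 1[p\mid z_e]$. Since $|z_e|\le H^3$, the indicator of passing is $\prod_p\chi_p$. Set
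$$\Lambda=2^{\rho\sigma+1},\qquad J=3t\rho\sigma,\qquad\lambda=(2t)^{C_1}\sigma,\qquad\kappa=\sigma/2^{\lceil\log(20t)\rceil}.$$

**Low rank.** By Lemma C.1, $\chi_p$ is congruent modulo $p^J$ to a polynomial of degree at most $D=t^2(\sigma+2J)$. Regard it as a polynomial in the at most $\sigma H$ coordinate products that make up the $z_e$. Each monomial is a function of $i$ times a function of $j$. The number of monomials is at most
$$\binom{\sigma H+D}{D}\le(e(H+1))^D\le2^{tD}\le2^{7\rho t^4\sigma}\le2^\lambda .$$
Multiplying in one test at a time, we obtain the coefficients and all tables in time $\widetilde O(n2^{3\lambda})$.

**Compression.** Give each prime $2^{14}\lambda^3/\kappa^2=t^{O(1)}\sigma$ bits of $i$ and the same number of bits of $j$. If $C_2$ is large enough, (3) allows all these sets and $\Gamma$ to be disjoint. Apply Lemma B.5 with $W=p^J$. We obtain an integer-valued function
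$$R_p\equiv\lfloor p^J/\Lambda\rfloor\,\chi_p\pmod{p^J}$$
that is a sum of at most $T=N^364^\kappa$ terms with values in $[0,p^J)$. By (3),
$$t\log T\le3t\log N+6t\kappa\le\sigma. \tag{4}$$

**Correctness.** Put $U_p=\Lambda R_p/p^J$, so that $0\le U_p<\Lambda T$. There is an integer-valued function $I_p$ with
$$|U_p-(\chi_p+\Lambda I_p)|\le\Lambda2^{-J}\le1 .$$
Replacing the factors one at a time gives
$$\Big|\prod_pU_p-\prod_p(\chi_p+\Lambda I_p)\Big|\le t\Lambda2^{-J}(\Lambda T+1)^{t-1}\le t2^{-J}(2\Lambda T)^t .$$
By (4), the total error over a block is at most
$$t\,2^{\rho\sigma-J+t(\rho\sigma+2)+\sigma}<1/2 .$$
Rounding the block sum of $\prod_pU_p$ therefore gives the block sum of $\prod_p(\chi_p+\Lambda I_p)$. Modulo $\Lambda$, this equals the number of passing pairs. That number is smaller than $\Lambda$, so we recover it exactly.

**Running time.** It remains to compute the block sums of $\prod_pR_p$. This product expands into at most $T^t\le2^\sigma$ products. Different primes use disjoint coordinates, so each product is a $(k,\lambda)$-term with $t\le k\le2t$, on a set disjoint from $\Gamma$.

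By (3), Theorem 4.2 applies to every term. The total time is $\widetilde O(2^\sigma\cdot2^{N-6\sigma})$, which dominates the earlier steps. ∎

### C.2 Proof of Theorem 4.4

We may assume that $c$ exceeds a large absolute constant, since this changes only $C_3$. Put
$$w=28\rho\lceil\log c\rceil,\qquad H=2^wc^7,\qquad t=\lceil3\log H\rceil+1=O(\log c).$$
For large $c$ we have $t^{C_2}\le c$. Let $\sigma$ be the largest power of two that is at most $(\log n)/t^{C_2}$.

Suppose that no such $\sigma$ exists, or that (3) fails. Then $(\log n)/t^{C_2}\le26t^2\log N$, so $n^{1/t^{C_2+2}}\le N^{26}$. In this case brute force meets the claimed bound.

Assume from now on that (3) holds. We show how to count in time $2^{N-4\sigma}\mathrm{poly}(c\log n)\log(2/\zeta)$, which proves the theorem.

Expanding the positive and negative parts of $x_i$ in binary gives
$$\langle x_i,y_j\rangle=\sum_{l=1}^D\xi_{il}\eta_{jl},\qquad\xi_{il}\in\{0,1\},\quad|\eta_{jl}|\le4^c,\quad D=2d(c+1)\le3c^2\log n .$$

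**Case 1: $c^4\le\log n$.** Cut $[D]$ into segments of length at most $c^6$. Write each $\eta_{jl}$ with $2c+1$ binary digits from $\{-1,0,1\}$. For each segment and each digit position, guess the corresponding partial inner product in $[-c^6,c^6]$.

After appending a constant coordinate, each complete guess is a system of height $H$. Its number of tests is at most
$$\lceil D/c^6\rceil(2c+1)\le12(\log n)/c^3.$$
Since $\sigma\ge(\log n)/(2c)$, there are at most $\sigma$ tests and at most $2^\sigma$ guesses.

Every pair passes exactly one guess, and that guess determines $\langle x_i,y_j\rangle$. Apply Lemma C.2 to the guesses with a nonnegative total, and add the counts.

**Case 2: $c^4>\log n$.** Now $D+1\le c^7$. We proceed in three steps.

*From an inequality to equalities.* For $0\le u\le2c+1$, let
$$S_u=\sum_l\xi_{il}\lfloor\eta_{jl}/2^u\rfloor.$$
Then $0\le S_u-2S_{u+1}\le D$ and $S_{2c+1}\le0$. Hence
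$$\mathbf 1[S_0\ge0]=\mathbf 1[S_{2c+1}=0]+\sum_{u=0}^{2c}\mathbf 1[S_u\ge0>S_{u+1}].$$
The event $S_u\ge0>S_{u+1}$ forces $S_u\in[0,D]$ and $S_{u+1}\in[-D,-1]$. So the indicator is a sum of conjunctions of at most two equalities, with at most $c^{16}$ equalities in total. Each equality has the form $\sum_l\xi_{il}\eta'_{jl}=v$, and its two sides differ by at most $2^{3c}$.

*Hashing.* Let $\beta=2\rho\sigma$. Choose a uniformly random prime $m<2^\beta$, and replace every equality by a congruence modulo $m$. There are at least $2^\beta/(2\beta)$ such primes. A nonzero difference has at most $3c$ prime factors. For a fixed block, the probability that some false equality becomes true is at most
$$2^{\rho\sigma}\cdot c^{16}\cdot\frac{6c\beta}{2^\beta}\le\frac1{10},$$
by (3) and $t\ge\log c$. We repeat with $O(\log(n/\zeta))$ independent primes and take the majority answer in each block.

*Carries.* Reduce each $\eta'_{jl}$ to $[0,m)$. A congruence is then a disjoint union of at most $D+1$ equalities. Write the numbers with $h=\lceil\beta/w\rceil$ digits in base $2^w$.

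Let $z_e$ be the inner product of $\xi_i$ with the $e$-th digits, and let $v_e$ be the $e$-th digit of the target $v$. The equality holds exactly when there are carries $\gamma_e\in\{0,\dots,D\}$, with $\gamma_0=0$ and $\gamma_h=\lfloor v/2^{wh}\rfloor$, such that
$$z_e+\gamma_e=v_e+2^w\gamma_{e+1}\qquad(0\le e<h).$$
Such carries are unique when they exist. So each conjunction is a disjoint union of at most
$$(D+1)^{2h}\le c^{14(\beta/w+1)}\le c^{14}2^\sigma$$
systems of height $H$, each with at most $2h\le\sigma$ tests. Apply Lemma C.2 to each system.

In both cases, adding the block counts in row $i$ gives the required number. ∎

## D Proof of Lemma 4.5

As before, we may assume that $c$ exceeds a large absolute constant. Put
$$\delta=(\log c^3)^{-C_3},\qquad w=a\lceil(32/\delta)^2\rceil,\qquad h=2^{-w}\log n .$$
Since $a\le c$ and $c$ is large, we have $w\le c^2$.

Round the entries of $Q$ and $K$ toward zero, to multiples of $2^{-2c^2}$. Let $s_{ij}$ be the original logits, and let $\hat s_{ij}$ be the logits after rounding. Then
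$$|s_{ij}-\hat s_{ij}|\le2d\,2^{c-2c^2}\le h. \tag{5}$$

### D.1 Weighted Sums under a Mask

**Lemma D.1.** *Given thresholds $\theta_i$ and integer weights $\omega_j$ with $\mathrm{poly}(c\log n)$ bits, all the sums*
$$\sum_jM_{ij}\,\mathbf 1[\hat s_{ij}\ge\theta_i]\,\omega_j$$
*can be computed in time $n^{2-\delta}\mathrm{poly}(c\log n)\log(2/\zeta)$, with failure probability at most $\zeta$. The same holds for the column sums with weights $\omega_i$.*

*Proof.* Scale the rounded vectors to integers. Round the scaled thresholds up, and clip them to absolute value at most $d2^{4c^2+2c}+1$. Each threshold is then a sum of $d+1$ integers of absolute value at most $2^{5c^2}$. Append their negatives to the query, and append $d+1$ ones to each key. The test is now a halfspace test in dimension $2d+1$.

Split the weights by sign and by bit. It then suffices to count the keys in a given subset. To do so, replace the other keys by zero vectors and subtract their number.

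To handle the mask, split each row interval into dyadic intervals, at most two of each length. Treat the intervals shorter than $\sqrt n$ directly. They contain $O(n^{3/2})$ pairs in total.

For each dyadic interval of length $n'\ge\sqrt n$, cut the queries that use it into groups of size $n'$, padding the last group. There are at most $3n/n'$ groups for each length. Theorem 4.4 applies to each group with parameter $c^3$. Up to the stated factors, each length costs $(3n/n')(n')^{2-\delta}\le3n^{2-\delta}$.

For column sums, exchange the two sides within each group. ∎

### D.2 Error Analysis and Running Time

We find $\mu_i=\max\{\hat s_{ij}:M_{ij}=1\}$ for all rows at once by binary search with Lemma D.1. Let $A_{ij}=M_{ij}\exp(s_{ij}-\mu_i)$. Normalizing the rows of $A$ gives $P$.

**Lemma D.2.** *There is a matrix $\widehat A$ with $\|A-\widehat A\|_\infty\le n^{-(a+4)}$ such that products with $\widehat A$ and $\widehat A^\top$ can be computed in time $\mathcal T\log(2/\zeta)$, with failure probability at most $\zeta$.*

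*Proof.* For an integer $0\le\nu<(a+5)2^w$, let *window $\nu$* consist of the pairs with $M_{ij}=1$ and
$$\mu_i-(\nu+1)h<\hat s_{ij}\le\mu_i-\nu h .$$
Put $g=\lceil2(a+7)(\log n)/w\rceil$. Let $e_\nu$ be a binary fraction within $n^{-(a+7)}$ of $e^{-\nu h}$. On window $\nu$, define
$$\widehat A_{ij}=e_\nu\sum_{l<g}\frac{x^l}{l!},\qquad x=s_{ij}-\mu_i+\nu h .$$
Outside the windows, define $\widehat A_{ij}=0$.

**Correctness.** Outside the windows, (5) gives $A_{ij}\le e^{h-(a+5)\log n}\le n^{-(a+4)}$.

Inside a window, (5) gives $|x|\le2h$. We also have $e^{2h}\le n$ and $2eh/g\le w2^{-w}\le2^{-w/2}$. So the Taylor remainder is at most
$$e^{2h}(2eh/g)^g\le n\,2^{-wg/2}\le n^{-(a+6)} .$$
The error in $e_\nu$ adds at most $2n^{-(a+6)}$. The total is at most $n^{-(a+4)}$.

**Running time.** On one window, $\widehat A_{ij}$ is a polynomial of degree less than $g$ in the entries of $K_j$, with coefficients that depend on $i$. We have $g\le\delta^2(\log n)/64+1$ and $d/g\le c^3/16$. Since $\delta\log c\le1$, the number of monomials is at most
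$$\binom{d+g}{g}\le c^{4g}\le c^4n^{\delta/16}.$$
After clearing denominators, each window and monomial needs two calls to Lemma D.1. This holds for both $\widehat A$ and $\widehat A^\top$. The total time is
$$2^w\,n^{2-15\delta/16}\,\mathrm{poly}(c\log n)\log(2/\zeta).$$

If $w\le\delta(\log n)/4$, the first two factors are at most $n^{2-\delta/2}$. Otherwise $\delta^3\log n<4w\delta^2=O(a)$. In that case $n^2\le2^{O(a)}n^{2-\delta^3}$, and we evaluate $\widehat A$ directly. In both cases the saving is at least $\delta^3\ge(\log c)^{-C}$. ∎

*Proof of Lemma 4.5.* By (5), every row sum of $A$ is at least $e^{-h}\ge n^{-1/2}$. Every row of $A-\widehat A$ has $\ell_1$ norm at most $n^{-(a+3)}$. So normalizing the rows of $\widehat A$ gives rows within $\ell_1$ distance $4n^{-(a+2.5)}<\tfrac34n^{-a}$ of the rows of $P$.

Compute the row sums $\widehat A\mathbf 1$ by Lemma D.2. Round their reciprocals to $O(a\log n)$ bits, which adds at most $\tfrac14n^{-a}$ to the distance. Let $\widetilde P$ be $\widehat A$ with its rows multiplied by these numbers. A product with $\widetilde P$ or $\widetilde P^\top$ is then one call to Lemma D.2 and a diagonal scaling. ∎

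## E Proofs for Further Applications

*Proof of Corollary 6.1.* For integer inputs, $\hat s_{ij}=s_{ij}$. Binary search on the thresholds in Lemma D.1 finds the maximum inner product of every query. A second binary search, on the right endpoint of each row of the mask, finds a maximizer. Hamming nearest neighbors are the case of vectors with entries $\pm1$.

For Max-SAT, split the variables into two halves. For each assignment to a half, record the Boolean vector of the clauses that it does not satisfy. The inner product of two such vectors is the number of clauses violated by the joint assignment. Negate one side and maximize. ∎

*Proof of Corollary 6.2.* We compute $\sum_{\alpha\in[n]^k}\prod_jf_j(\alpha_{-j})$ for integer tables $f_j$. Put $N=k\log n$. The product $F=f_1\cdots f_{k-1}$ is a $(k-1,\log n)$-term on the bits of the first $k-1$ indices.

Let $\sigma$ be the largest power of two that is at most $(\log n)/k^{C_1}$. Let $\Gamma$ consist of $\rho\sigma$ bits of the last index. For large $n$, Theorem 4.2 computes $\sum_\Gamma F$ in time $\widetilde O(n^{k-3/k^{C_1}})$. Since $f_k$ is blind on $\Gamma$, we multiply this table by $f_k$ and add up its entries. For adjacency tables, the result is $k!$ times the number of hypercliques.

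For Max-$k$-SAT, pad $v$ to a multiple of $k+1$ and split the variables into $k+1$ equal parts. Assign each clause to a part that it does not touch. Put $X=2^{v+1}$. Let $f_j$ be $X$ raised to the number of satisfied clauses assigned to part $j$. Then $f_j$ is blind on part $j$.

The base-$X$ digits of $\sum\prod_jf_j$ count the assignments that satisfy each possible number of clauses. All numbers have polynomially many bits, so the bound above applies with $k+1$ indices. ∎
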